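# Asymptotically Minimum-MSE Transmit Design for Large-Array Bayesian ISAC with Gaussian Target Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmit covariances for Bayesian integrated sensing and communication (ISAC) are usually chosen by minimizing the Bayesian Cramér–Rao bound (BCRB), because the angle mean-squared error (MSE) has no tractable form. In this paper, the MSE design problem itself is solved to first order for large uniform linear arrays. The targets are independent, occupy disjoint angular sectors, and have complex Gaussian gains. The $K$ user channels are well conditioned and leave a power margin. The receiver has $N$ antennas, no fewer than the transmitter, and observes at least $2K+1$ samples. The echo signal-to-noise ratio $\rho$ grows faster than $\log N$ and at most polynomially. Under these conditions, the smallest MSE over all feasible covariances, waveforms, and estimators is $(1+o(1))\Phi^\star\log N/\rho$, where $\Phi^\star$ is the value of an explicit convex program. A dual bound for this program asymptotically certifies the true MSE, and rank $2K+1$ suffices. A BCRB certificate has the opposite effect. For equal array sizes and negligible communication power, every design with relative BCRB gap at most $\varepsilon$ asymptotically incurs at least $\Gamma/\varepsilon$ times the minimum MSE. The constant $\Gamma$ is explicit, is sharp for small $\varepsilon$ and long blocks, and tends to $\pi^2/16$ for Gaussian angular profiles.

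## I. Introduction

Integrated sensing and communication (ISAC) uses one transmitted signal to serve users and to locate targets. The target angles are uncertain when this signal is designed, so they are described by a posterior distribution from earlier observations. The design goal is a small angle mean-squared error (MSE) under signal-to-interference-plus-noise ratio (SINR) constraints.

The minimum MSE is difficult to evaluate, and the Bayesian Cramér–Rao bound (BCRB) is commonly minimized in its place [1]–[4]. For $K$ users and $M$ targets, Attiah and Yu [4] show that a BCRB optimum needs at most $\sqrt{K^2+(7M^2+M)/2}$ beams. Zhao *et al.* [1] compute low-dimensional designs for up to $1024$ antennas and certify relative gaps of $1\%$ and $0.1\%$ for the sampled BCRB problem.

These guarantees concern a lower bound on the error. Close agreement between the BCRB and the MSE has been observed in simulations [5], but the bound need not be asymptotically tight [6]. Xu *et al.* [7] list as open whether BCRB-optimized waveforms approach the bound and whether other designs estimate better. Two questions are therefore studied here. Which covariance minimizes the actual MSE, and what does a BCRB certificate imply about that MSE?

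Large estimation errors have a long history. Threshold effects are analyzed in [8]–[10], and risk laws governed by weak echoes appear in [11]. Weiss–Weinstein bounds have been used for transmit adaptation [12], and a multitarget Ziv–Zakai bound is given in [13]. In search theory, square-root allocations arise from reciprocal costs [14], and the cell that will be guessed is left unsearched [15]. These works do not determine the minimum MSE over ISAC covariances. Table I positions the present result.

**Table I. Design criteria and guarantees.**

| Criterion | Relation to the minimum MSE |
|---|---|
| BCRB [1]–[4] | lower bound |
| Probability-scaled beampattern [7] | examined numerically |
| Weiss–Weinstein and Ziv–Zakai [12], [13] | lower bounds |
| **This work** | first-order exact in the regime of Theorem 2 |

The signal model of [1] is used, with independent Gaussian gains and disjoint target sectors. The main contributions, all under Assumptions 1 and 2, are as follows.

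- The MSE of every deterministic waveform with a small beampattern floor is determined to first order. It is governed by targets whose echo energy falls below $\log N$, where $N$ is the receive-array size (Theorem 1).
- When the echo signal-to-noise ratio (SNR) grows faster than $\log N$, minimum-MSE design reduces to a convex program with the original SINR constraints (Theorem 2). This program has a dual certificate and a solution of rank at most $2K+1$.
- For large transmit arrays and negligible communication power, the optimal value and beampattern of this program are found in closed form (Corollary 1).
- For equal array sizes in the same SNR regime, a small BCRB gap and a small communication power together force a large MSE. The leading constant of this loss is determined (Theorem 3).

*Notation.* Bold letters denote vectors and matrices. The symbols $\|\cdot\|$ and $\|\cdot\|_2$ denote the Frobenius and spectral norms, $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A^H\mathbf B)$, and $[x]_+=\max\{x,0\}$. The letter $C$ denotes positive constants that depend on neither $N$ nor the design. All $o(\cdot)$ terms are uniform over the designs considered.

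Section II formulates the problem, and Section III gives the error law. Section IV develops the certified design, and Section V analyzes BCRB certificates. Sections VI and VII discuss scope and conclude. Three longer proofs are placed in the supplement.

## II. Bayesian ISAC Model and Problem Formulation

### A. Signal and Target Model

The transmitter and receiver use half-wavelength uniform linear arrays with $N_t$ and $N$ elements. Let $\omega=\pi\sin\theta$. The steering vectors have entries $[\mathbf a(\theta)]_r=N_t^{-1/2}e^{\mathrm j(r-1)\omega}$ and $[\mathbf b(\theta)]_r=N^{-1/2}e^{\mathrm j(r-1)\omega}$. For a known waveform $\mathbf X\in\mathbb C^{N_t\times N_s}$, the normalized echo is

$$
\mathbf Y=\sigma_s^{-1}\sum_{m=1}^M\beta_m\mathbf b(\theta_m)\mathbf a^H(\theta_m)\mathbf X+\mathbf Z,\tag{1}
$$

where $\mathbf Z$ is independent of the targets and has independent $\mathcal{CN}(0,1)$ entries.

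For a power budget $P$, define the beampattern and the isotropic echo SNR by

$$
g_{\mathbf Q}(\theta)=\frac{N_t}{P}\mathbf a^H(\theta)\mathbf Q\mathbf a(\theta),\qquad \rho=\frac{N_sP}{N_t\sigma_s^2}.\tag{2}
$$

With $d\nu=\frac12\cos\theta\,d\theta=d\omega/2\pi$, the pattern satisfies $\int g_{\mathbf Q}\,d\nu=\operatorname{tr}(\mathbf Q)/P$. The pattern of $\mathbf Q_X=\mathbf X\mathbf X^H/N_s$ is written $g_X$. Target $m$ then has echo energy $|\beta_m|^2\rho\,g_X(\theta_m)$.

**Assumption 1** *(Target posterior).* All angles and gains are mutually independent. Angle $\theta_m$ has a continuous density $p_m$ on $\mathbb R$, supported in a compact interval $\Theta_m\subset(-\pi/2,\pi/2)$. These sectors are disjoint. The gains satisfy $\beta_m\sim\mathcal{CN}(\bar\beta_m,v_m)$ with $v_m>0$.

Let $F_m(x)=\Pr(|\beta_m|^2\le x)$ and $\kappa_m=F_m'(0)=v_m^{-1}e^{-|\bar\beta_m|^2/v_m}$. The function $F_m$ is smooth on $[0,\infty)$. The ratio $xF_m'(x)/F_m(x)$ tends to one at zero and to zero at infinity, so it is bounded by a constant $D$. Hence, for $x\ge0$ and $t\ge1$,

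$$
\begin{gathered}
C^{-1}\min\{1,x\}\le F_m(x)\le C\min\{1,x\},\\
F_m(tx)\le t^DF_m(x),\qquad |F_m(x)-\kappa_mx|\le Cx^{3/2}.
\end{gathered}\tag{3}
$$

### B. Minimum-MSE Covariance Design

The user channels are $\mathbf H=[\mathbf h_1,\ldots,\mathbf h_K]$, with SINR targets $\gamma_k>0$ and noise powers $\sigma_k^2>0$. The user and probing covariances $\mathbf Q_i\succeq\mathbf 0$ are indexed by $\mathcal I=\{1,\ldots,K,s\}$. Set $\mathbf C_{k,k}=\mathbf h_k\mathbf h_k^H$ and $\mathbf C_{k,i}=-\gamma_k\mathbf h_k\mathbf h_k^H$ for $i\ne k$. A total covariance $\mathbf Q$ is *feasible* if $\mathbf Q=\sum_i\mathbf Q_i$ with

$$
\sum_{i\in\mathcal I}\operatorname{tr}(\mathbf C_{k,i}\mathbf Q_i)\ge\gamma_k\sigma_k^2\quad\forall k,\qquad\operatorname{tr}(\mathbf Q)\le P.\tag{4}
$$

The feasible set is convex and compact. The least power that meets the SINR constraints is denoted by $P_{\rm c}$.

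A random waveform, independent of the targets and noise, *realizes* $\mathbf Q$ if $\mathbb E\mathbf Q_X=\mathbf Q$. It is *controlled* if it is deterministic and *Gaussian* if its columns are independent $\mathcal{CN}(\mathbf 0,\mathbf Q)$ vectors. The error of the best estimator and the optimal design value are

$$
R(\mathbf X)=\sum_{m=1}^M\mathbb E\big(\theta_m-\mathbb E[\theta_m\mid\mathbf X,\mathbf Y]\big)^2,\qquad R^\star=\inf R(\mathbf X).\tag{5}
$$

The infimum is over all waveforms that realize a feasible covariance.

### C. Large-Array Regime

**Assumption 2** *(Scaling).* The size $N$ tends to infinity, while $K$, $M$, and the posterior remain fixed. All other data may vary with $N$. For fixed $\alpha\ge1$, $\lambda_0>0$, and $\chi\in[0,1)$, the following hold.

1. $N_t\le N$, $N_s\ge2K+1$, and $\rho\le N^\alpha$.
2. The Gram matrix of the normalized channels $\mathbf h_k/\|\mathbf h_k\|$ is at least $\lambda_0\mathbf I$.
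3. $P_{\rm c}<P$ and $\limsup P_{\rm c}/P\le\chi$.

Throughout, $L=\log N$ and $\varphi=\min\{1,L/\rho\}$. Array gains are absorbed into $\sigma_s$ in (1). With fixed per-element gains, noise power, $P$, and $N_s$, the SNR $\rho$ is proportional to $N$.

## III. Large-Array Error Structure

For a nonnegative pattern $g$, define

$$
\mathcal E[g]=\sum_{m=1}^M\min_{c}\mathbb E\left[(\theta_m-c)^2F_m\!\left(\frac{L}{\rho\,g(\theta_m)}\right)\right],\tag{6}
$$

with $F_m(\infty)=1$. This is the error of an ideal receiver that learns $\theta_m$ exactly when the echo energy exceeds $L$ and otherwise reports a constant $c$. The next two lemmas compare the actual receiver with this ideal one.

**Lemma 1** *(Converse).* Under Assumptions 1 and 2, let $\mathbf X$ be deterministic, and let $h\ge\max\{g_X,1/L\}$ on the sectors. Then

$$
R(\mathbf X)\ge(1-o(1))\,\mathcal E[h]-o(\varphi).
$$

**Lemma 2** *(Achievability).* Under Assumptions 1 and 2, fix $\delta\in(0,1)$. For large $N$, every deterministic $\mathbf X$ satisfies

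$$
\begin{aligned}
R(\mathbf X)\le{}&\big((1+\delta)^{4D}+o(1)\big)\mathcal E[g_X]+CN^{-\delta}\sum_m\mathbb EF_m\!\left(\frac{L}{\rho\,g_X(\theta_m)}\right)\\
&+CN^{-\alpha-1}\big(1+\operatorname{tr}(\mathbf Q_X)/P\big),
\end{aligned}
$$

where $C$ may depend on $\delta$.

*Proofs.* See Sections S1 and S2 of the supplement. ∎

**Theorem 1** *(Error law).* Under Assumptions 1 and 2,

$$
R(\mathbf X)=(1+o(1))\,\mathcal E[g_X]
$$

uniformly over deterministic waveforms with $\operatorname{tr}(\mathbf Q_X)\le P$ and $g_X\ge1/L$ on the sectors.

*Proof.* By (3), $F_m(L/(\rho g))\ge\varphi/(C(1+g))$. The Cauchy–Schwarz inequality gives

$$
\mathbb E\frac{(\theta_m-c)^2}{1+g(\theta_m)}\ge\frac{(\mathbb E|\theta_m-c|)^2}{1+\mathbb Eg(\theta_m)}.
$$

Since $\mathbb Eg(\theta_m)\le C\int g\,d\nu$,

$$
\mathcal E[g]\ge\varphi/C\quad\text{whenever}\quad\textstyle\int g\,d\nu\le3.\tag{7}
$$

The floor gives $F_m(L/(\rho g_X))\le CL\varphi$, and $\varphi\ge N^{-\alpha}$. The last two terms of Lemma 2 are therefore $o(\varphi)$. Apply Lemma 1 with $h=g_X$, use (7), and let $\delta\downarrow0$. ∎

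**Remark 1** *(Necessary SNR).* Any waveform in (5) has $\operatorname{tr}(\mathbf Q_X)\le2P$ with probability at least $1/2$. Lemma 1 with $h=g_X+1/L$ and (7) give $R^\star\ge\varphi/C$. The MSE can therefore vanish only if $\rho/L\to\infty$.

## IV. Certified Minimum-MSE Design

### A. Communication-Feasible Embedding

A desired probing covariance may interfere with the users. This interference can be removed at little cost when the covariance has small spectral norm.

**Lemma 3** *(Feasible embedding).* Under Assumption 2, let $\mathbf Q_0\succeq\mathbf 0$ have trace $P$, and set $s=K\sqrt{\|\mathbf Q_0\|_2/(\lambda_0P)}$. Some feasible covariance satisfies

$$
\mathbf Q\succeq(1-P_{\rm c}/P)(1+s)^{-2}\,\mathbf Q_0.
$$

*Proof.* The case $K=0$ is immediate. Otherwise, let $\widetilde{\mathbf H}$ contain the normalized channels, let $\boldsymbol\Pi$ project onto their span, and put $\boldsymbol\Pi^\perp=\mathbf I-\boldsymbol\Pi$. Let $\mathbf z_k$ be the columns of $\widetilde{\mathbf H}(\widetilde{\mathbf H}^H\widetilde{\mathbf H})^{-1}$. The nonzero eigenvalues of $\sum_k\mathbf z_k\mathbf z_k^H$ lie in $[1/K,1/\lambda_0]$. Thus

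$$
\begin{aligned}
\mathbf Q_0&\preceq(1+s)\boldsymbol\Pi^\perp\mathbf Q_0\boldsymbol\Pi^\perp+(1+s^{-1})\boldsymbol\Pi\mathbf Q_0\boldsymbol\Pi\\
&\preceq(1+s)\boldsymbol\Pi^\perp\mathbf Q_0\boldsymbol\Pi^\perp+(1+s^{-1})K\|\mathbf Q_0\|_2\sum_k\mathbf z_k\mathbf z_k^H.
\end{aligned}
$$

The last matrix has trace at most $(1+s)^2P$. Assign its first term to probing and the term containing $\mathbf z_k$ to user $k$. No interference is created. Scale these blocks by $(1-P_{\rm c}/P)(1+s)^{-2}$ and add them to a minimum-power communication design. ∎

Taking $\mathbf Q_0=(P/N_t)\mathbf I$ gives a feasible covariance $\mathbf Q_{\rm iso}$ whose pattern is at least

$$
g_0=(1-P_{\rm c}/P)\big(1+K/\sqrt{\lambda_0}\big)^{-2}.
$$

This floor is bounded away from zero as $N$ grows.

### B. Exact Low-Dimensional Support

The error law depends on the whole beampattern, which has $2N_t-1$ real parameters. Counting quadratic forms as in [4] would give a rank bound that grows with $N_t$. This growth is avoided by adding channel constraints to the minimum-delay argument of spectral factorization [16]. Spectral factorization was applied to line-of-sight ISAC users in [17].

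**Proposition 1** *(Pattern-preserving reduction).* For every feasible $\mathbf Q$, there is a feasible $\mathbf Q'$ with $g_{\mathbf Q'}=g_{\mathbf Q}$ and $\operatorname{rank}(\mathbf Q')\le2K+1$.

*Proof.* Minimize $\sum_r r[\mathbf Q']_{rr}$ over $\mathbf Q'\succeq\mathbf 0$ subject to $g_{\mathbf Q'}=g_{\mathbf Q}$ and $\mathbf H^H\mathbf Q'\mathbf H=\mathbf H^H\mathbf Q\mathbf H$. The pattern fixes the trace, so a minimizer exists.

For a vector $\mathbf f$, write $\mathbf f^\uparrow=[f_2,\ldots,f_{N_t},0]^T$. If the minimizer has rank above $2K+1$, its range contains $\mathbf f\ne\mathbf 0$ with

$$
f_1=0,\qquad\mathbf H^H\mathbf f=\mathbf 0,\qquad\mathbf H^H\mathbf f^\uparrow=\mathbf 0.
$$

Then $|\mathbf a^H\mathbf f^\uparrow|=|\mathbf a^H\mathbf f|$ at every angle. For small $t>0$, the matrix $\mathbf Q'-t\mathbf f\mathbf f^H+t\mathbf f^\uparrow(\mathbf f^\uparrow)^H$ meets all constraints and lowers the objective by $t\|\mathbf f\|^2$. This contradiction proves the rank bound.

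To verify feasibility, factor $\mathbf Q_i=\mathbf W_i\mathbf W_i^H$ with square factors, and concatenate them into $\mathbf W$. Write $\mathbf Q'=\mathbf V\mathbf V^H$ with $\mathbf V$ of the same size as $\mathbf W$. The equality $\mathbf H^H\mathbf Q'\mathbf H=\mathbf H^H\mathbf Q\mathbf H$ gives a unitary $\mathbf U$ with $\mathbf H^H\mathbf V\mathbf U=\mathbf H^H\mathbf W$. The column blocks of $\mathbf V\mathbf U$ reproduce every SINR. ∎

The user blocks can then be made rank one without changing the total covariance or any SINR [1, Cor. 1].

### C. Convex Criterion and Full-Space Certificate

Linearizing $F_m$ in (6) gives the criterion

$$
\Phi[g]=\sum_{m=1}^M\kappa_m\min_c\mathbb E\left[\frac{(\theta_m-c)^2}{g(\theta_m)}\right],\qquad\Phi^\star=\min_{\mathbf Q\text{ feasible}}\Phi[g_{\mathbf Q}].\tag{8}
$$

The integrand is jointly convex in $(c,g)$, so (8) is a convex program. The centers can be restricted to their sectors, and the minimum is attained by compactness and Fatou's lemma.

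Two inequalities will be used repeatedly. First, mix a feasible $\mathbf Q$ with $\mathbf Q_{\rm iso}$ in the ratio $1:\delta/g_0$. The resulting pattern is at least $(g_{\mathbf Q}+\delta)/(1+\delta/g_0)$, so

$$
\Phi^\star\le(1+\delta/g_0)\,\Phi[g_{\mathbf Q}+\delta],\qquad\delta>0.\tag{9}
$$

Second, for a weight $0\le d(\theta)\le1$, define

$$
\mathcal A(d)=\sum_m\sqrt{\kappa_m}\,\min_c\int|\theta-c|\sqrt{\tfrac12d(\theta)p_m(\theta)\cos\theta}\;d\theta.\tag{10}
$$

The Cauchy–Schwarz inequality on the union of the sectors gives

$$
\Phi[g]\int d\cdot g\,d\nu\ge\mathcal A(d)^2.\tag{11}
$$

In particular, $0<\mathcal A(1)^2\le\Phi^\star\le\Phi[g_0]\le C$.

To obtain a certificate, take $\boldsymbol\mu\ge\mathbf 0$ and bounded real functions $\psi_m$ with $\mathbb E\psi_m(\theta_m)=0$. Define

$$
\mathbf T_\psi=\frac{N_t}{P}\sum_m\kappa_m\mathbb E\big[\psi_m^2(\theta_m)\mathbf a(\theta_m)\mathbf a^H(\theta_m)\big]
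$$

and

$$
\begin{aligned}
\ell(\psi,\boldsymbol\mu)={}&2\sum_m\kappa_m\mathbb E[\theta_m\psi_m(\theta_m)]+\sum_k\mu_k\gamma_k\sigma_k^2\\
&-P\max_{i\in\mathcal I}\Big[\lambda_{\max}\Big(\mathbf T_\psi+\sum_k\mu_k\mathbf C_{k,i}\Big)\Big]_+.
\end{aligned}\tag{12}
$$

The last term is the spectral repair of [1], with the Toeplitz matrix $\mathbf T_\psi$ replacing the Fisher sensitivity.

**Proposition 2** *(Full-space certificate).* Under Assumptions 1 and 2, $\Phi^\star=\sup_{\psi,\boldsymbol\mu}\ell(\psi,\boldsymbol\mu)$ for every $N$.

*Proof.* The inequality $(\theta-c)^2/g\ge2\psi(\theta-c)-\psi^2g$ gives

$$
\Phi[g_{\mathbf Q}]\ge2\sum_m\kappa_m\mathbb E[\theta_m\psi_m]-\operatorname{tr}(\mathbf T_\psi\mathbf Q).
$$

By (4),

$$
\operatorname{tr}(\mathbf T_\psi\mathbf Q)\le\sum_i\operatorname{tr}\Big(\big(\mathbf T_\psi+\sum_k\mu_k\mathbf C_{k,i}\big)\mathbf Q_i\Big)-\sum_k\mu_k\gamma_k\sigma_k^2.
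$$

The power constraint now gives $\ell\le\Phi^\star$.

Conversely, let $\mathbf Q$ minimize $\Phi[g_{\mathbf Q}+\delta]$ over the feasible set, with centers $c_m$. Put $\psi_m=(\theta-c_m)/(g_{\mathbf Q}+\delta)$. Optimality of $c_m$ gives $\mathbb E\psi_m=0$. First-order optimality shows that $\mathbf Q$ maximizes $\operatorname{tr}(\mathbf T_\psi\,\cdot\,)$ subject to (4). This linear problem is strictly feasible because $P_{\rm c}<P$. Strong duality supplies $\boldsymbol\mu$ with

$$
\ell=2\Phi[g_{\mathbf Q}+\delta]-\operatorname{tr}(\mathbf T_\psi\mathbf Q)\ge\Phi[g_{\mathbf Q}+\delta].
$$

Apply (9) and let $\delta\downarrow0$. ∎

### D. Optimality for the Actual Error

**Algorithm 1** *(Certified minimum-MSE design with tolerance $\varepsilon\in(0,1)$).*

1. Solve (8) until a feasible $\widehat{\mathbf Q}$ and a dual pair satisfy $\ell(\psi,\boldsymbol\mu)\ge(1-\varepsilon)\Phi[g_{\widehat{\mathbf Q}}]$.
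2. Form $(1-\eta)\widehat{\mathbf Q}+\eta\mathbf Q_{\rm iso}$, where $\eta=\max\{L^{-1/2},\varphi^{1/2}\}$.
3. Apply Proposition 1, and return the resulting covariance $\mathbf Q^\circ$.

**Theorem 2** *(Minimum MSE and certified attainment).* Suppose Assumptions 1 and 2 hold and $\rho/L\to\infty$. Then

$$
R^\star=(1+o(1))\,\frac{\log N}{\rho}\,\Phi^\star.\tag{13}
$$

The covariance $\mathbf Q^\circ$ is feasible and has rank at most $2K+1$. A controlled waveform realizing it satisfies

$$
R(\mathbf X)\le\frac{1+o(1)}{1-\varepsilon}\,R^\star.\tag{14}
$$

For a Gaussian waveform with $N_s\ge2$, (14) holds with the additional factor $N_s/(N_s-1)$.

*Proof.* Let $\mathbf X$ realize a feasible $\mathbf Q$, and fix $\delta>0$. Condition on $\mathbf X$ and apply Lemma 1 with $h=g_X+\delta$. The argument of $F_m$ is at most $L/(\rho\delta)\to0$, and $\Phi[h]\le C/\delta$. By (3) and Jensen's inequality,

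$$
\frac{\rho}{L}R(\mathbf X)\ge\mathbb E\,\Phi[g_X+\delta]-o(1)\ge\Phi[g_{\mathbf Q}+\delta]-o(1).\tag{15}
$$

Using (9) and letting $\delta\downarrow0$ proves the lower bound in (13).

For the upper bound, let $\operatorname{tr}(\mathbf Q)\le P$ and $g_{\mathbf Q}\ge g_0\eta$. Then $g_{\mathbf Q}\ge1/L$ for large $N$, and $x=L/(\rho g_{\mathbf Q})\to0$ uniformly. For a controlled waveform, Theorem 1 and (3) give

$$
R(\mathbf X)\le(1+o(1))\frac L\rho\,\Phi[g_{\mathbf Q}].\tag{16}
$$

For a Gaussian waveform, $g_X(\theta)$ is distributed as $g_{\mathbf Q}(\theta)G$, where $G$ is the mean of $N_s$ independent unit exponentials. Here $\mathbb EG^{-1}=N_s/(N_s-1)$, and $\mathbb EG^{-3/2}$ is bounded for $N_s\ge2$. Hence

$$
\mathbb EF_m(x/G)\le\frac{N_s}{N_s-1}\kappa_mx+Cx^{3/2}.
$$

Average Lemma 2 over $\mathbf X$, with the centers fixed at those of $\Phi[g_{\mathbf Q}]$, and let its parameter $\delta$ decrease to zero. This yields (16) with the factor $N_s/(N_s-1)$.

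Finally, $g_{\mathbf Q^\circ}\ge g_0\eta$ and $\Phi[g_{\mathbf Q^\circ}]\le\Phi^\star/((1-\eta)(1-\varepsilon))$. A controlled waveform exists because $N_s\ge2K+1$. Since $\eta\to0$ and $\varepsilon$ is arbitrary, (16) completes the proof. ∎

### E. Closed-Form Beampattern

Let $c_m$ be a median of the weight $\sqrt{p_m(\theta)\cos\theta}$, and define

$$
f^\star(\theta)=\frac1{\mathcal A(1)}\sum_m|\theta-c_m|\sqrt{\frac{2\kappa_mp_m(\theta)}{\cos\theta}}.\tag{17}
$$

For a continuous $2\pi$-periodic function $f$ of $\omega$, let $\mathbf T_n(f)$ be the $n\times n$ Toeplitz matrix with entries $\int fe^{\mathrm j(r-r')\omega}d\nu$. Its spectral norm is at most $\sup|f|$, and it is positive semidefinite when $f\ge0$.

**Corollary 1** *(Optimal pattern).* Under Assumptions 1 and 2, $f^\star$ minimizes $\Phi$ among patterns of unit mass. If $N_t\to\infty$, then

$$
\mathcal A(1)^2\le\Phi^\star\le\frac{\mathcal A(1)^2}{1-\chi}+o(1).\tag{18}
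$$

If also $\chi=0$ and $\rho/L\to\infty$, then $R^\star=(1+o(1))\mathcal A(1)^2\log N/\rho$.

*Proof.* Substitution gives $\int f^\star d\nu=1$ and $\Phi[f^\star]\le\mathcal A(1)^2$, which matches (11). For $t\in(0,1)$, let $f=(1-t)f^\star+t$ and $\mathbf Q_0=(P/N_t)\mathbf T_{N_t}(f)$. The pattern of $\mathbf Q_0$ is a Fejér mean of $f$, so it converges uniformly to $f$. Lemma 3 applies with $s\to0$ and gives a feasible pattern of at least $(1-\chi-o(1))f$. Letting $t\downarrow0$ proves (18). The last claim follows from (13). ∎

The pattern (17) has a notch inside every sector. A target near $c_m$ needs little illumination, because $c_m$ is reported whenever its echo is missed.

## V. Estimation Cost of a BCRB Certificate

In this section, $N_t=N$, as in the experiments of [1], and the prior Fisher matrix $\mathbf J_{\rm prior}$ is finite. Let $\mathbf D_i$ be the derivative of $\sum_m\beta_m\mathbf b(\theta_m)\mathbf a^H(\theta_m)$ with respect to the $i$th of the $3M$ real target parameters. The averaged observation information is

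$$
[\mathbf J(\mathbf Q)]_{ij}=\frac{2N_s}{\sigma_s^2}\,\mathbb E\,\Re\operatorname{tr}(\mathbf D_i^H\mathbf D_j\mathbf Q).
$$

The angle BCRB $\Psi(\mathbf Q)$ is the trace of the angle block of $(\mathbf J_{\rm prior}+\mathbf J(\mathbf Q))^{-1}$. Its feasible minimum is $\Psi^\star$. A normalized certificate of $\varepsilon$ for this problem, in the sense of [1], implies

$$
(1-\varepsilon)\Psi(\mathbf Q)\le\Psi^\star.\tag{19}
$$

### A. Large-Array Form of the BCRB

Define

$$
w_m(\theta)=2\,\mathbb E|\beta_m|^2\,p_m(\theta)\cos\theta,\qquad W_m=\max w_m,\qquad d_\ast=1-\sum_m\frac{w_m}{W_m}.
$$

The weight $d_\ast$ lies in $[0,1]$ and vanishes only at the maximizers of the functions $w_m$. Also set

$$
B[f]=\sum_m\Big(\int w_mf\,d\nu\Big)^{-1},\qquad B_0=\Big(\sum_mW_m^{-1/2}\Big)^2,\qquad\varsigma=\frac{3}{2\pi^2\rho N^2}.
$$

**Lemma 4** *(BCRB asymptotics).* In the setting of this section, suppose Assumptions 1 and 2 hold and $\rho N^2\to\infty$.

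(i) Every feasible $\mathbf Q$ satisfies $\Psi(\mathbf Q)\ge\varsigma B_0\big/\big(1-\int d_\ast g_{\mathbf Q}\,d\nu+o(1)\big)$.

(ii) For each continuous periodic $f>0$ of unit mass, there are feasible covariances with $g_{\mathbf Q}\ge(1-\chi-o(1))f$ and $\Psi(\mathbf Q)\le(1+o(1))\varsigma B[f]/(1-\chi)$.

*Proof.* See Section S3 of the supplement. ∎

Concentrate $f$ near one maximizer of each $w_m$, with masses proportional to $W_m^{-1/2}$. Then $B[f]$ approaches $B_0$, and

$$
B_0-o(1)\le\Psi^\star/\varsigma\le B_0/(1-\chi)+o(1).\tag{20}
$$

In the regime of Theorem 2, the minimum MSE therefore exceeds the minimum BCRB by a factor of order $N^2\log N$. Moreover, (19), (20), and Lemma 4(i) imply

$$
\int d_\ast g_{\mathbf Q}\,d\nu\le1-(1-\varepsilon)(1-\chi)+o(1)\le\varepsilon+\chi+o(1).\tag{21}
$$

When $\varepsilon+\chi$ is small, a certified design thus sends almost all of its power toward the maximizers of the functions $w_m$.

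### B. Sharp Loss in the Actual Error

Let

$$
\Gamma=\mathcal A(d_\ast)^2/\mathcal A(1)^2.
$$

This constant is positive, since continuity gives $0<w_m<W_m$ on an open set.

**Theorem 3** *(Cost of a BCRB certificate).* Suppose Assumptions 1 and 2 hold, $N_t=N$, $\mathbf J_{\rm prior}$ is finite, and $\rho/L\to\infty$.

(i) Fix $\varepsilon\in[0,1)$. For every sequence of feasible covariances satisfying (19), and for all waveforms realizing them,

$$
\liminf_{N\to\infty}\frac{R(\mathbf X)}{R^\star}\ge\frac{(1-\chi)\,\Gamma}{\varepsilon+\chi}.\tag{22}
$$

The right side is infinite when $\varepsilon=\chi=0$.

(ii) Suppose $\chi=0$ and $N_s\to\infty$, and let $\Gamma'>\Gamma$. For all sufficiently small $\varepsilon>0$, some feasible sequence satisfies (19) for large $N$ and has $\limsup R(\mathbf X)/R^\star\le\Gamma'/\varepsilon$.

*Proof.* For (i), inequalities (15), (11), and (21) give

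$$
\liminf\frac\rho LR(\mathbf X)\ge\frac{\mathcal A(d_\ast)^2}{\varepsilon+\chi+\delta}
$$

for every $\delta>0$. Let $\delta\downarrow0$ and use (13) and (18).

For (ii), fix $\tau\in(0,1)$, and let $c_m'$ be the minimizing centers in $\mathcal A(d_\ast)$. Let $\mathcal A_\tau$ be the sum in (10), evaluated at these centers with weight $d_\ast+\tau$. Then $\mathcal A_\tau\to\mathcal A(d_\ast)$ as $\tau\downarrow0$. The function

$$
f_1=\tau+\sum_m|\theta-c_m'|\sqrt{\frac{2\kappa_mp_m}{(d_\ast+\tau)\cos\theta}}
$$

satisfies $\Phi[f_1]\le\mathcal A_\tau$ and $\int d_\ast f_1\,d\nu\le\mathcal A_\tau+\tau$.

Put $\varepsilon'=(1-\tau)\varepsilon$ and $t=\varepsilon'/\int d_\ast f_1\,d\nu$. At one maximizer of each $w_m$, add to $tf_1$ the point mass

$$
(1-\varepsilon')(W_mB_0)^{-1/2}-\frac t{W_m}\int w_mf_1\,d\nu.
$$

These masses are positive for small $\varepsilon$. The resulting measure has unit mass and $B$-value $B_0/(1-\varepsilon')$. Replacing the point masses by narrow continuous bumps gives $f\ge tf_1$ with $B[f]<B_0/(1-\varepsilon)$.

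By (20), the covariances from Lemma 4(ii) satisfy (19) for large $N$. Their patterns are bounded away from zero. The Gaussian version of (16) therefore gives

$$
\limsup\frac\rho LR(\mathbf X)\le\frac{\Phi[f_1]}t\le\frac{\mathcal A_\tau(\mathcal A_\tau+\tau)}{(1-\tau)\varepsilon}.
$$

Corollary 1 and a sufficiently small $\tau$ complete the proof. ∎

**Remark 2** *(Gaussian profiles).* Suppose each $p_m(\theta)\cos\theta$ is a Gaussian profile with a smooth symmetric cutoff. As the cutoff grows in units of the standard deviation, the ratio of corresponding terms in $\mathcal A(d_\ast)$ and $\mathcal A(1)$ tends to

$$
\frac{\int_0^\infty xe^{-x^2/4}\sqrt{1-e^{-x^2/2}}\,dx}{\int_0^\infty xe^{-x^2/4}\,dx}=\int_0^1\sqrt{1-y^2}\,dy=\frac\pi4.
$$

Hence $\Gamma\to\pi^2/16$ for any target count and gain parameters. With $\chi=0$, a $1\%$ BCRB certificate then forces a limiting MSE loss of about $17.9$ dB or more. For a $0.1\%$ certificate, the figure is $27.9$ dB.

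Near the threshold SNR, a BCRB-optimal design gives no asymptotic improvement on the prior.

**Corollary 2** *(Return to the prior variance).* In the setting of this section, suppose Assumptions 1 and 2 hold with $\chi=0$ and $\rho/L\to r_0\in(0,\infty)$. Suppose each $w_m$ attains its maximum on a set of measure zero. If $\mathbf Q$ is feasible and $\Psi(\mathbf Q)/\Psi^\star\to1$, then every realizing waveform satisfies

$$
R(\mathbf X)\to\sum_m\operatorname{Var}(\theta_m).
$$

In contrast, $\limsup R^\star\le C/r_0$, with $C$ independent of $r_0$.

*Proof.* By (21), $\mathbb E\int d_\ast g_X\,d\nu\to0$. Since $d_\ast>0$ almost everywhere, $g_X(\theta_m)\to0$ in probability. For $h=g_X+1/L$, each factor $F_m$ in (6) then tends to one in probability. Lemma 1 gives the lower bound, and reporting the prior means gives the upper bound. The last claim follows from Proposition 1 and Theorem 1 applied to $\mathbf Q_{\rm iso}$. ∎

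## VI. Discussion and Scope

Propositions 1 and 2 are exact at finite array sizes. The three theorems are asymptotic, and the proved remainders decay slowly. No simulations are reported. The figures in Remark 2 are limits for the population BCRB and do not quantify the loss in the sampled experiments of [1].

Disjoint sectors exclude label ambiguity between targets. Untruncated Gaussian angle posteriors, correlated targets, and adaptation within a block are not covered.

The $\log N/\rho$ law relies on a positive gain density at zero. Every nondegenerate Gaussian gain has this property, although a strong mean component makes $\kappa_m$ small. Targets whose gains are bounded away from zero require a separate analysis.

## VII. Conclusion

For independent, separated targets with Gaussian gains, the minimum angle MSE of a large-array ISAC system was determined to first order. Under the stated scaling, and for SNR growing faster than $\log N$, it is attained by a convex covariance design with a dual certificate and rank at most $2K+1$. For equal arrays and negligible communication power, a relative BCRB gap of at most $\varepsilon$ asymptotically multiplies the MSE by at least $\Gamma/\varepsilon$. In this regime, the criterion to be certified is therefore (8).

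# Supplementary Material

## S1. Proof of Lemma 1

The likelihood ratio is truncated, as is standard in Gaussian detection theory [18]. The Maurey–Pisier inequality [19] is also used. For a standard real Gaussian vector $\mathbf G$ and a smooth integrable function $f$, it gives

$$
\mathbb E|f(\mathbf G)-\mathbb Ef(\mathbf G)|\le\sqrt{\pi/2}\;\mathbb E\|\nabla f(\mathbf G)\|.\tag{S1}
$$

### A. Reduction to Weak Echoes

Fix a target and omit its index. Revealing the other targets can only reduce its error. After their echoes are subtracted, the observation is $\mathbf S_\xi+\mathbf Z$, where $\xi=(\theta,\beta)$ and $\mathbf S_\xi=\sigma_s^{-1}\beta\,\mathbf b(\theta)\mathbf a^H(\theta)\mathbf X$.

Let $\mathbb E_0$ denote expectation under pure noise and $\mathbb E_\xi$ expectation under the prior. The likelihood ratio is

$$
\Lambda_\xi=\exp\big(2\Re\langle\mathbf S_\xi,\mathbf Y\rangle-\|\mathbf S_\xi\|^2\big).
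$$

Set $\delta=L^{-1/3}$ and $\Omega=\{\xi:|\beta|^2\rho\,h(\theta)\le(1-\delta)L\}$. On $\Omega$, the energy satisfies $\|\mathbf S_\xi\|^2\le(1-\delta)L$. By (3),

$$
\Pr(\Omega\mid\theta)\le F(L^2/\rho)\le CL\varphi.\tag{S2}
$$

For $j=0,1,2$, let $q_j(\mathbf Y)=\mathbb E_\xi[1_\Omega\theta^j\Lambda_\xi]$. The conditional mean $\hat\theta$ lies in the sector, and its risk is at least

$$
\mathbb E_0[q_2-2\hat\theta q_1+\hat\theta^2q_0]\ge\min_c\mathbb E_\xi[1_\Omega(\theta-c)^2]-C\sum_j\mathbb E_0|q_j-\mathbb E_0q_j|.\tag{S3}
$$

By (3), the first term on the right is at least $(1-\delta)^D$ times this target's term in $\mathcal E[h]$. It remains to show that the second term is $o(\varphi)$.

### B. Concentration of the Likelihood Moments

Inequality (S1) gives

$$
\mathbb E_0|q_j-\mathbb E_0q_j|\le C\,\mathbb E_0\big\|\mathbb E_\xi[1_\Omega\theta^j\Lambda_\xi\mathbf S_\xi]\big\|.
$$

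Split the inner expectation according to whether $\Lambda_\xi$ exceeds $T=N^{1-\delta/2}$.

Under parameter $\xi$, the variable $\log\Lambda_\xi$ is Gaussian with mean $\|\mathbf S_\xi\|^2$ and variance $2\|\mathbf S_\xi\|^2$. For $\xi\in\Omega$,

$$
\mathbb E_0[\Lambda_\xi1_{\Lambda_\xi>T}]=\Pr(\Lambda_\xi>T\mid\xi)\le e^{-\delta^2L/16}.
$$

By (S2), the part with $\Lambda_\xi>T$ contributes at most $CL^{3/2}\varphi\,e^{-\delta^2L/16}$.

The remaining part has the form $\int\mathbf b(\theta)\mathbf u(\theta)\,d\nu$. The row vector $\mathbf u$ vanishes outside the sector and satisfies

$$
\|\mathbf u(\theta)\|\le C\sqrt L\;\mathbb E_\beta[1_\Omega\Lambda_\xi1_{\Lambda_\xi\le T}].
$$

Since $\mathbb E_0[\Lambda_\xi^21_{\Lambda_\xi\le T}]\le T$, Minkowski's inequality and (S2) give $\mathbb E_0\|\mathbf u(\theta)\|^2\le CL^3\varphi^2T$. Bessel's inequality gives

$$
\Big\|\int\mathbf b\,\mathbf u\,d\nu\Big\|^2=\frac1N\sum_{r=0}^{N-1}\Big\|\int e^{\mathrm jr\omega}\mathbf u\,d\nu\Big\|^2\le\frac1N\int\|\mathbf u\|^2d\nu.
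$$

This part therefore contributes at most $CL^{3/2}\varphi\,e^{-\delta L/4}$. Both contributions are $o(\varphi)$, uniformly in $\mathbf X$ and $h$. Summing (S3) over the targets proves the lemma. ∎

## S2. Proof of Lemma 2

For $\mathbf X=\mathbf 0$, the prior means attain $\mathcal E[0]$. Assume $\mathbf X\ne\mathbf 0$. Let $A_l=|\beta_l|\sqrt{\rho\,g_X(\theta_l)}$ be the echo amplitude of target $l$. Fix a target $m$ and write $\theta$, $\omega$, $A$, and $F$ without its index.

### A. Tapered Matched Filters

Choose a smooth window $u\ge0$, compactly supported in $(0,1)$, with $\int u>(\int u^2)^{1/2}/(1+\delta)$. Let $\mathbf t_1(\theta')$ be the unit vector with entries proportional to $u(r/N)e^{\mathrm j(r-1)\omega'}$. Let $\mathbf t_2(\theta')$ be this vector shifted down by $n=\lfloor\sqrt N\rfloor$ positions. For large $N$, the shift discards only zeros, and

$$
\mathbf t_1^H(\theta)\mathbf b(\theta)\ge\frac1{1+\delta},\qquad\mathbf t_2^H(\theta')\mathbf b(\theta)=e^{\mathrm jn\omega}\,\mathbf t_1^H(\theta')\mathbf b(\theta).\tag{S4}
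$$

For any fixed integer $k$, summing by parts $k$ times gives

$$
|\mathbf t_1^H(\theta')\mathbf b(\theta)|\le C_k\big(N|1-e^{\mathrm j(\omega-\omega')}|\big)^{-k}.
$$

Take $k>4(\alpha+1)$. For large $N$ and angles in the union of the sectors,

$$
|\mathbf t_i^H(\theta')\mathbf b(\theta)|\le N^{-\alpha-1}\quad\text{if}\quad|\omega-\omega'|\ge N^{-3/4}.\tag{S5}
$$

Let $\mathbf v(\theta')=\mathbf X^H\mathbf a(\theta')/\|\mathbf X^H\mathbf a(\theta')\|$. The denominator has fewer than $N$ zeros. At each zero, the one-sided limits of $\mathbf v$ agree up to sign, and the right limit is used. For $\theta'\in\Theta_m$, define

$$
y_i(\theta')=\mathbf t_i^H(\theta')\mathbf Y\mathbf v(\theta'),\qquad z_i(\theta')=\mathbf t_i^H(\theta')\mathbf Z\mathbf v(\theta'),\qquad\zeta_i=\sup_{\theta'}|z_i(\theta')|.
$$

Each $z_i(\theta')$ is $\mathcal{CN}(0,1)$, and $|y_i|$ is continuous.

Let $\mathcal G=\{\sum_lA_l\le N^{\alpha+1}\}$. Markov's inequality for the squared sum gives

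$$
\Pr(\mathcal G^c)\le CN^{-\alpha-2}\operatorname{tr}(\mathbf Q_X)/P.\tag{S6}
$$

On $\mathcal G$, the targets at frequency distance at least $N^{-3/4}$ from $\omega'$ contribute at most one in total to $|y_i(\theta')|$. For large $N$, these include all targets other than $m$. In particular,

$$
|y_1(\theta)|\ge\frac A{1+\delta}-|z_1(\theta)|-1.\tag{S7}
$$

### B. A Noise Bound Uniform in the Waveform

For each $s\in(0,1)$, it is shown next that

$$
\mathbb Ee^{s\zeta_i^2}\le C_sN.\tag{S8}
$$

Write $z_i=\langle\mathbf U,\mathbf Z\rangle$, where $\mathbf U=\mathbf V/\|\mathbf V\|$ and $\mathbf V=\mathbf t_i\mathbf a^H\mathbf X$. The zeros of $\mathbf V$ divide the sector into at most $N$ arcs.

By [20, Thm. 3.1], the expected number of zeros of $\Re\langle\mathbf V,\mathbf Z\rangle$ on an arc equals $1/\pi$ times the length of $\mathbf U$ on that arc. This function is a real trigonometric polynomial in $\omega'$ of degree below $N$. It has at most $2N$ zeros almost surely. The total length of $\mathbf U$ is therefore at most $2\pi N$.

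On each arc, the supremum of $e^{s|z_i|^2}$ is at most its midpoint value plus the integral of $2s|z_i||z_i'|e^{s|z_i|^2}$. The midpoint value has mean $1/(1-s)$. Since $z_i'\sim\mathcal{CN}(0,\|\mathbf U'\|^2)$, Hölder's inequality bounds the mean of the integrand by $C_s\|\mathbf U'\|$. Summing over the arcs proves (S8).

### C. The Estimator and Its Error

Let $\tilde\theta$ be the smallest maximizer of $|y_1|$ on $\Theta_m$, with frequency $\tilde\omega$. Let $c\in\Theta_m$ be the minimizing center in $\mathcal E[g_X]$. If $|y_1(\tilde\theta)|\le(1+\delta)\sqrt L+1$, report $c$. Otherwise, compute

$$
\hat\omega=\tilde\omega+\frac1n\operatorname{Arg}\left(e^{-\mathrm jn\tilde\omega}\,\frac{y_2(\tilde\theta)}{y_1(\tilde\theta)}\right).
$$

Project $\hat\omega$ onto $\pi\sin\Theta_m$ and report the corresponding angle. This last map is Lipschitz.

All errors are bounded, so (S6) accounts for $\mathcal G^c$. Three cases remain on $\mathcal G$. Put $x=L/(\rho\,g_X(\theta))$. The gain is independent of $(\theta,\mathbf Z)$. For any $t\ge1$ determined by $(\theta,\mathbf Z)$, (3) therefore gives

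$$
\Pr(A\le t\sqrt L\mid\theta,\mathbf Z)=F(t^2x)\le t^{2D}F(x).\tag{S9}
$$

*1) Missed echo.* If the threshold is not exceeded, (S7) implies $A\le t\sqrt L$ with

$$
t=(1+\delta)\left(1+\delta+\frac{2+|z_1(\theta)|}{\sqrt L}\right).
$$

By (S9), this case contributes at most $((1+\delta)^{4D}+o(1))\,\mathbb E[(\theta-c)^2F(x)]$.

*2) False peak.* Suppose the threshold is exceeded and $|\tilde\omega-\omega|\ge N^{-3/4}$. Then $|y_1(\tilde\theta)|\le\zeta_1+1$, so $\zeta_1>(1+\delta)\sqrt L$. Maximality of $\tilde\theta$ and (S7) give $A\le4(\zeta_1+1)\le8\zeta_1$. For $s\in(1/(1+\delta),1)$,

$$
\zeta_1^{2D}\,1_{\zeta_1>(1+\delta)\sqrt L}\le CN^{-1-\delta}e^{s\zeta_1^2}.
$$

By (S8) and (S9), this case contributes at most $CN^{-\delta}\,\mathbb EF(x)$.

*3) Correct peak.* Suppose the threshold is exceeded and $|\tilde\omega-\omega|<N^{-3/4}$. Put $\Xi=\zeta_1+\zeta_2+2$. By (S4), the echo of target $m$ cancels in $y_2-e^{\mathrm jn\omega}y_1$, so

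$$
|y_2(\tilde\theta)-e^{\mathrm jn\omega}y_1(\tilde\theta)|\le\Xi.
$$

For $|t|\le1$, every complex $w$ satisfies $|\operatorname{Arg}w-t|\le C|w-e^{\mathrm jt}|$. Taking $t=n(\omega-\tilde\omega)$ gives $|\hat\omega-\omega|\le C\Xi/(n|y_1(\tilde\theta)|)$. Also, (S7) and $|y_1(\tilde\theta)|\ge1$ give $1+A\le5\Xi|y_1(\tilde\theta)|$. The squared error is therefore at most

$$
\frac{C\,\Xi^4}{N(1+A^2)}.
$$

The variables $\Xi$ and $A$ are independent, and $\mathbb E\Xi^4\le CL^2$ by (S8). From (3), $\Pr(A^2\le y\mid\theta)\le C(1+y)F(x)$. Splitting the following integral at $N^{\alpha+1}$ gives

$$
\mathbb E\left[\frac1{1+A^2}\,\Big|\,\theta\right]=\int_0^\infty\frac{\Pr(A^2\le y\mid\theta)}{(1+y)^2}\,dy\le CL\,F(x)+N^{-\alpha-1}.
$$

Since $L^3/N\le CN^{-\delta}$, this case contributes at most $CN^{-\delta}\mathbb EF(x)+CN^{-\alpha-1}$.

Adding the three cases and summing over the targets proves the lemma. ∎

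## S3. Proof of Lemma 4

Let $\boldsymbol\Delta=\operatorname{diag}(x_r)$ with $x_r=(2r-N-1)/N$. Then

$$
\frac{\partial}{\partial\theta}(\mathbf b\mathbf a^H)=\frac{\mathrm j\pi N\cos\theta}{2}\big(\boldsymbol\Delta\mathbf b\mathbf a^H-\mathbf b\mathbf a^H\boldsymbol\Delta\big).\tag{S10}
$$

Using $\mathbf b^H\boldsymbol\Delta\mathbf b=0$ and $\mathbf b^H\boldsymbol\Delta^2\mathbf b=(1-N^{-2})/3$, the diagonal angle entries are

$$
[\mathbf J(\mathbf Q)]_{mm}=\frac{\pi^2\rho N^2}{2}\int w_m\left(\frac{1-N^{-2}}3\,g_{\mathbf Q}+g_{\boldsymbol\Delta\mathbf Q\boldsymbol\Delta}\right)d\nu.\tag{S11}
$$

### A. Proof of Part (i)

Let $\boldsymbol\Delta'=\operatorname{diag}(x_r')$ with $x_r'=\sqrt{1-x_r^2}$. For every continuous periodic $w$, the matrix $\mathbf T=\mathbf T_N(w)$ satisfies

$$
\|\boldsymbol\Delta\mathbf T\boldsymbol\Delta+\boldsymbol\Delta'\mathbf T\boldsymbol\Delta'-\mathbf T\|_2\to0.\tag{S12}
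$$

Indeed, entry $(r,l)$ of this difference is

$$
-\tfrac12[\mathbf T]_{rl}\big((x_r-x_l)^2+(x_r'-x_l')^2\big),
$$

and the last factor is $O(|r-l|/N)$. For a trigonometric polynomial $w$, the matrix has fixed bandwidth, which proves (S12). The general case follows by uniform approximation and $\|\mathbf T_N(w)\|_2\le\sup|w|$.

For $w=w_m\ge0$, (S12) implies $\boldsymbol\Delta\mathbf T\boldsymbol\Delta\preceq\mathbf T+o(1)\mathbf I$. Since $\int w_mg_{\mathbf Q}\,d\nu=\operatorname{tr}(\mathbf T\mathbf Q)/P$ and $\varsigma\to0$, (S11) gives

$$
\varsigma\,[\mathbf J_{\rm prior}+\mathbf J(\mathbf Q)]_{mm}\le\int w_mg_{\mathbf Q}\,d\nu+o(1).
$$

A diagonal entry of the inverse of a positive definite matrix is at least the reciprocal of the original entry. Moreover,

$$
\sum_m\frac1{W_m}\int w_mg_{\mathbf Q}\,d\nu\le1-\int d_\ast g_{\mathbf Q}\,d\nu.
$$

The Cauchy–Schwarz inequality now proves part (i).

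### B. Proof of Part (ii)

With $n=\lfloor\sqrt N\rfloor$, set

$$
\mathbf Q_0=\frac P{2n}\operatorname{blkdiag}\big(\mathbf T_n(f),\mathbf 0,\mathbf T_n(f)\big).
$$

This matrix has trace $P$ and spectral norm $O(P/n)$. Its pattern is a Fejér mean and converges uniformly to $f$. A steering vector has squared norm $2n/N$ on the two occupied blocks. Hence, for diagonal matrices $\mathbf E,\mathbf E'$ of spectral norm at most one,

$$
|\mathbf a^H(\theta')\mathbf E\mathbf Q_0\mathbf E'\mathbf a(\theta)|\le(P/N)\sup f.\tag{S13}
$$

On the occupied blocks, $\boldsymbol\Delta$ differs by $O(n/N)$ from $\boldsymbol\Sigma=\operatorname{blkdiag}(-\mathbf I_n,\mathbf 0,\mathbf I_n)$. Also $\boldsymbol\Sigma\mathbf Q_0\boldsymbol\Sigma=\mathbf Q_0$. The two blocks have equal patterns, so $\mathbf a^H\mathbf Q_0\boldsymbol\Sigma\mathbf a=0$. By (S13), uniformly in the angle,

$$
g_{\boldsymbol\Delta\mathbf Q_0\boldsymbol\Delta}\to f,\qquad(N/P)\,\mathbf a^H\mathbf Q_0\boldsymbol\Delta\mathbf a\to0.\tag{S14}
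$$

Divide $\mathbf J(\mathbf Q_0)$ by $\rho$, and divide its angle rows and columns by $N$. The entries of the scaled matrix have the following limits.

- By (S11) and (S14), the diagonal angle entries tend to $(2\pi^2/3)\int w_mf\,d\nu$.
- The gain block of target $m$ tends to $2\,\mathbb Ef(\theta_m)\,\mathbf I_2$.
- By (S10), the angle–gain entries of one target are averages of multiples of $(N/P)\mathbf a^H\mathbf Q_0\boldsymbol\Delta\mathbf a$. They vanish by (S14).
- Each term coupling targets $m\ne l$ contains a factor bounded by (S13) and a factor $\mathbf b^H(\theta_m)\boldsymbol\Delta^j\mathbf b(\theta_l)$ with $j\le2$. The sectors are separated, so summation by parts bounds the latter by $C/N$. These entries also vanish.

The limit is diagonal and positive definite. The angle block of $\mathbf J(\mathbf Q_0)^{-1}$ therefore has trace $(1+o(1))\varsigma B[f]$.

Lemma 3 applies with $s\to0$ and gives a feasible $\mathbf Q\succeq(1-\chi-o(1))\mathbf Q_0$. The pattern and the map $\mathbf J$ preserve the semidefinite order, and $\mathbf J_{\rm prior}\succeq\mathbf 0$. Both claims of part (ii) follow. ∎
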